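# A SHORT PROOF OF THE BUDGET–DELAY CHARACTERIZATION FOR MONITORING WITH SPARSE FEEDBACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A monitor that audits a fraction $B$ of a deployed model's decisions needs about $1/(B\Delta^2)$ rounds, up to logarithms, to detect a regret increase of size $\Delta$. The main theorem of Anonymous (2026) makes this precise through an explicit lower bound, a matching upper bound, and a guarantee for a finite stock of labels. Its proof uses a truncated change of measure, Freedman's inequality, optional stopping with overshoot control, and Bernstein's inequality. We prove all three parts without these arguments. The lower bound follows from one application of Hölder's inequality, the upper bound from the mean of the reciprocal wealth, and the finite-ledger bound from the expected number of audits. No hypothesis is added. The lower bound and the ledger guarantee become stronger, and the upper bound keeps its constant and gains an exponential tail.

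## 1 INTRODUCTION

When predictions feed an optimizer, judging a decision requires the true costs, and obtaining them may require a paid audit. An operator who audits rarely saves labels but learns of degradation late.

Anonymous (2026) quantify this tradeoff for their framework E-REACT. Their Theorem 2, the budget–delay characterization, is the central result of that paper and the subject of this one. It bounds the delay of every detector from below, shows that a restarted betting mixture attains the bound up to logarithms, and controls the chance that the labels run out before the alarm. We know of no proof of it other than the original.

Delay lower bounds often split the early-alarm event according to the size of a likelihood ratio and then control the ratio's tail (Lai, 1998; Huang & Veeravalli, 2024). The original proof follows this pattern. Others use Kullback–Leibler (KL) data processing, including work on restricted sensing and label budgets (Gopalan et al., 2021; Cao, 2026). The tools used here are also known. Changing measure by Hölder's inequality is the Rényi-divergence method for strong converses (Polyanskiy & Verdú, 2010; Bruno et al., 2026). Negative moments bound late detection for likelihood-ratio CUSUM (Huang & Veeravalli, 2024, Theorem 2) and for test supermartingales (Forré, 2026, Corollary 4.3). Counting audits up to a stopping time is the argument behind the identity of Wald (1944).

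We show that these three tools give the whole theorem, constants included, and we prove each estimate directly.

**Contributions.** **(i) A lower bound without concentration.** The original proof separately bounds alarms before the onset, early alarms with a small likelihood ratio, and large likelihood ratios. We bound the entire early-alarm event at once. The error $\alpha+\sqrt\alpha+\alpha^\gamma$ improves to $\max\{\sqrt\alpha,\alpha^\gamma\}$.

**(ii) An upper bound at deterministic times.** After the change, the mean reciprocal wealth decays geometrically. This replaces the logarithmic growth estimate and the hitting-time lemma.

**(iii) A ledger bound from one expectation.** We need no auxiliary deadline, binomial tail bound, or union bound. The failure probability improves from $4BD^\infty/K_\nu+e^{-3K_\nu/16}$ to $BD^\infty/K_\nu$.

## 2 DEPLOYMENT FRAMEWORK

We use the formal setting of Anonymous (2026, Section B.3). Fix a horizon $T$, a budget $B\in(0,1]$, levels $\alpha,\alpha_{\rm mon}\in(0,1)$, and constants $\kappa,M>0$.

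**Stream and regret.** Rounds are independent. Round $t$ draws a feature $x_t\sim\mu$, a coin $U_t\sim\mathrm{Unif}[0,1]$, and a randomization variable $W_t$ of fixed law, all independently. Given these, the cost vector $c_t$ has law $P_t(\cdot\mid x_t)$ before the change and $Q_t(\cdot\mid x_t)$ after it. The clipped regret $Y_t\in[0,1]$ is a fixed function of $(x_t,c_t)$. We write $\mathbb P_0$ for the law with no change and $\mathbb P_\nu$ for the law with onset $\nu$. As in the original, the first changed round is $\nu$ in the lower bound and $\nu+1$ in the upper and ledger bounds.

**Audit policy and budget.** An *outcome-oblivious* policy consists of maps $g_t$ into $[0,1]$, fixed in advance. It reveals $c_t$ when $A_t=1$, where

$$A_t=\mathbf 1\{U_t\le g_t(x_t)\},\qquad \beta_t=\mathbb E_\mu[g_t],\qquad \sum_{t=1}^T\beta_t\le BT. \tag{1}$$

**Alternatives.** An alternative belongs to $\mathcal D(\kappa,M)$ if it has jointly measurable densities $f_t(x,\cdot)=dQ_t(\cdot\mid x)/dP_t(\cdot\mid x)$ such that, for all $t,x,c$,

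$$\int\log f_t(x,c')\,Q_t(dc'\mid x)\le\kappa,\qquad |\log f_t(x,c)|\le M. \tag{2}$$

**Observations and alarms.** The detector sees the records $O_t=(x_t,U_t,W_t,A_t,A_tc_t)$. An alarm time $\tau$ is *admissible* if it is a stopping time for these records and $\mathbb P_0(\tau\le T)\le\alpha$. We let $\mathcal F_t$ contain all variables through round $t$, including hidden costs. Our bounds given $\mathcal F_\nu$ pass to the observed history by the tower property.

## 3 MONITORING AND DETECTION DELAY

### 3.1 The Restarted Mixture

The monitor of Anonymous (2026) audits uniformly, with $g_t\equiv B$, and bets on

$$X_t=A_tY_t/B-\overline\mu_0 .$$

Here $\overline\mu_0>0$ is a deterministic null level. If it is estimated from independent calibration data, we condition on those data. The monitor has bets $\lambda_1,\dots,\lambda_m\in[0,1/(2\overline\mu_0)]$ and restart times $\mathcal S=\{1,L+1,\dots,RL+1\}$, where $R=\lceil T/L\rceil$. With uniform weights on bets and restarts, its alarm time is

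$$\tau_{\rm rmix}=\inf\Big\{t:\max_{k\in\mathcal S,\,k\le t}\ \sum_{j=1}^m\prod_{i=k}^t(1+\lambda_jX_i)\ge H\Big\},\qquad H=\frac{m(R+1)}{\alpha_{\rm mon}}. \tag{3}$$

Monitoring may continue beyond $T$. Weighted restarts of this kind appear in Shin et al. (2022, Remark 2.7).

A ledger of $K_{\rm det}$ labels runs out at $\tau_{\rm cap}=\inf\{t:\sum_{i\le t}A_i=K_{\rm det}\}$. The finite-ledger monitor replaces $X_t$ by $0$ for $t>\tau_{\rm cap}$, and we call its alarm time $\tau_{\rm fin}$. It has $K_\nu=(K_{\rm det}-\sum_{i\le\nu}A_i)_+$ labels left after round $\nu$.

### 3.2 Detection Delay under an Audit Budget

Parts (ii) and (iii) use the following hypotheses, in the precise form given in the original appendix.

(A1) *Regret-sufficient Bernoulli drift.* The change preserves the law of $c_t$ given $(x_t,Y_t)$. It moves the law of $Y_t$ given $x_t$ from $\mathrm{Bern}(\mu_0)$ to $\mathrm{Bern}(\mu_0+\Delta)$, with both means in $[\varsigma,1-\varsigma]$ for some $\varsigma>0$.

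(A2) *Margin.* We have $\mu_0\le\overline\mu_0$ and $\delta:=\mu_0+\Delta-\overline\mu_0>0$.

(A3) *Grid coverage.* Some bet $\lambda$ in the grid lies in $[B\delta/(2r_{\rm g}),\,B\delta/2]$, where $r_{\rm g}\ge1$ is the grid ratio.

**Theorem 1** (Budget–delay characterization)**.**

**(i) Lower bound.** *Put*

$$d^\star=\Big\lfloor\frac{\log(1/\alpha)}{16B\kappa}\Big\rfloor,\qquad \gamma=\frac{3\kappa}{24M^2+16\kappa M},\qquad \theta=\min\{\gamma,\tfrac12\},$$

*and suppose $1\le d^\star\le T/2$. Fix an outcome-oblivious policy. For at least half of the onsets $\nu\in\{1,\dots,T-d^\star+1\}$, all admissible $\tau$ and all alternatives in $\mathcal D(\kappa,M)$ obey*

$$\mathbb E_\nu[(\tau-\nu)_+]\ \ge\ d^\star(1-\alpha^\theta)\ \ge\ d^\star(1-\alpha-\sqrt\alpha-\alpha^\gamma). \tag{4}$$

*If $\alpha^\theta\le1/2$, and in particular if $\alpha+\sqrt\alpha+\alpha^\gamma\le1/2$, the worst-onset delay is at least $\log(1/\alpha)/(64B\kappa)$. Subject to (1), the profile $\beta_t\equiv B$ is the only one that gives mass at least $dB$ to every window of every length $d$.*

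**(ii) Matching upper bound.** *Under (A1), condition (2) holds with $\kappa=\Delta^2/(\varsigma(1-\varsigma))$ and $M=\Delta/\varsigma$. Under (A1)–(A3), $\mathbb P_0(\tau_{\rm rmix}<\infty)\le\alpha_{\rm mon}$, and for every $L\ge1$ and $\nu\le T$,*

$$\mathbb E_\nu[(\tau_{\rm rmix}-\nu)_+\mid\mathcal F_\nu]\le L+\frac{5r_{\rm g}}{B\delta^2}(1+\log H). \tag{5}$$

*If $T/\alpha_{\rm mon}\ge3$, then $L$ can be chosen so that the right side is at most*

$$D^\infty:=16\,r_{\rm g}\,\frac{\log(T/\alpha_{\rm mon})+\log m}{B\delta^2}. \tag{6}$$

**(iii) Finite ledger.** *On $\{K_\nu>0\}$,*

$$\mathbb P_\nu(\tau_{\rm fin}>\tau_{\rm cap}\mid\mathcal F_\nu)\le\frac{B}{K_\nu}\,\mathbb E_\nu[(\tau_{\rm rmix}-\nu)_+\mid\mathcal F_\nu]. \tag{7}$$

*In the setting of (6), the right side is at most $BD^\infty/K_\nu$.*

This contains every assertion of the original theorem. The last member of (4) is its lower bound. Equation (6) is its upper bound, with the constant $C=16r_{\rm g}$ that the original proof obtains under the same proviso $T/\alpha_{\rm mon}\ge3$. Inequality (7) implies its ledger bound, and shows that $K_\nu\ge BD^\infty/\varepsilon$ suffices for failure probability $\varepsilon$.

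For the matching claim, take $\alpha_{\rm mon}=\alpha$ and the constants $\kappa,M$ of part (ii). In the regime of part (i), every admissible detector has worst-onset delay at least $\varsigma(1-\varsigma)\log(1/\alpha)/(64B\Delta^2)$. When $\delta\ge c\Delta$ for a fixed $c>0$, this differs from (6) only by constants and the terms $\log T$ and $\log m$.

The proof is in Appendix A. For part (i), at least half of the windows contain at most $3d^\star B$ expected audits, so a suitable moment of their likelihood ratio is small. Hölder's inequality then keeps a rare alarm rare. For part (ii), the absence of an alarm keeps one reciprocal wealth above $1/H$, although its mean decays geometrically. For part (iii), exhausting the ledger costs $K_\nu$ audits, while the expected cost of reaching the alarm is $B$ times the delay.

## 4 CONCLUSION

The budget–delay characterization reduces to three expectations: a power of the likelihood ratio, the reciprocal of the wealth, and the number of audits. The first two are taken at deterministic times and factor over rounds. The third is a sum of indicators. Computing them directly shortens the proof and strengthens its conclusions.

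## AI USE STATEMENT

An AI system produced this paper, including its proofs. The proofs have not been formally verified.

## A PROOFS

### A.1 Auxiliary results

We quote two textbook facts. The second serves only to confirm that the monitor is admissible, and no delay bound uses it.

**Fact A.1** (Hölder's inequality)**.** *For a random variable $\Lambda\ge0$, an event $E$, and $s>0$, we have $(\mathbb E[\Lambda\mathbf 1_E])^{1+s}\le\mathbb P(E)^s\,\mathbb E[\Lambda^{1+s}]$.*

**Fact A.2** (Ville, 1939)**.** *A nonnegative supermartingale with initial value $v$ ever reaches $H>0$ with probability at most $v/H$.*

### A.2 Proof of Theorem 1 (budget–delay characterization)

#### PROOF OF PART (I)

*Proof.* Write $d=d^\star$ and $S_\nu=\sum_{t=\nu}^{\nu+d-1}\beta_t$.

*Step 1 (at least half of the onsets have $S_\nu\le3dB$).* If $T\le3d$, all of them do, by (1). Otherwise, note that $\sum_\nu S_\nu\le dBT$, since no round lies in more than $d$ windows. Hence at most $T/3\le(T-d)/2$ onsets have $S_\nu>3dB$. Fix an onset with $S_\nu\le3dB$.

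*Step 2 (one moment of the likelihood ratio).* Put $s=6\theta$. The definitions of $\theta$ and $\gamma$ give

$$s\le3,\qquad sM\le\tfrac98,\qquad sM^2\le\tfrac34\kappa .$$

For $|u|\le3/2$ we have $e^u\le1+u+u^2$, by the exponential series and the bound $n!\ge2\cdot3^{n-2}$ for $n\ge2$. Taking $u=s\log f_t$ and using (2),

$$\int f_t(x,c)^s\,Q_t(dc\mid x)\le1+s\kappa+s^2M^2\le1+\tfrac74s\kappa .$$

The records are independent, the law of $(x_t,U_t,W_t,A_t)$ never changes, and $c_t$ is seen only if $A_t=1$. The likelihood ratio of $\mathbb P_\nu$ to $\mathbb P_0$ on $O_1,\dots,O_{\nu+d-1}$ is therefore $\Lambda=\prod_{t=\nu}^{\nu+d-1}f_t(x_t,c_t)^{A_t}$. By independence and $f_t\,dP_t=dQ_t$,

$$\mathbb E_0[\Lambda^{1+s}]=\prod_{t=\nu}^{\nu+d-1}\mathbb E_\mu\Big[1-g_t+g_t\int f_t^s\,dQ_t\Big]\le\exp\big(\tfrac74s\kappa S_\nu\big)\le\alpha^{-s/3}. \tag{8}$$

The last step uses $\kappa S_\nu\le3dB\kappa\le\frac3{16}\log(1/\alpha)$ and $\frac74\cdot\frac3{16}<\frac13$.

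*Step 3 (Hölder).* The event $E=\{\tau<\nu+d\}$ is determined by these records, and $\mathbb P_0(E)\le\alpha$ because $\nu+d-1\le T$. Since $\mathbb P_\nu(E)=\mathbb E_0[\Lambda\mathbf 1_E]$ and $1+s\le4$, Fact A.1 and (8) give

$$\mathbb P_\nu(E)^4\le\mathbb P_\nu(E)^{1+s}\le\alpha^s\,\alpha^{-s/3}=\alpha^{4\theta}.$$

Outside $E$ the delay is at least $d$. This proves (4), as $\alpha^\theta=\max\{\sqrt\alpha,\alpha^\gamma\}$.

The worst-onset bound follows from $\lfloor z\rfloor\ge z/2$ for $z\ge1$. For the final claim, windows of length one require $\beta_t\ge B$ for all $t\le T$, and (1) then forces equality. Conversely, the constant profile gives each window of length $d$ mass exactly $dB$. □

#### PROOF OF PART (II)

*Proof. Step 1 (class constants and admissibility).* Let $q=\mu_0+\Delta$. By (A1), $f_t$ equals $q/\mu_0$ when $Y_t=1$ and $(1-q)/(1-\mu_0)$ when $Y_t=0$. The logarithm is $(1/\varsigma)$-Lipschitz on $[\varsigma,1]$, so $|\log f_t|\le\Delta/\varsigma$. Also,

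$$\int\log f_t\,dQ_t\le\int(f_t-1)\,dQ_t=\frac{\Delta^2}{\mu_0(1-\mu_0)}\le\frac{\Delta^2}{\varsigma(1-\varsigma)} .$$

Every factor $1+\lambda_jX_t$ is positive, because $X_t\ge-\overline\mu_0$. Under $\mathbb P_0$ it is independent of the past and has mean $1+\lambda_j(\mu_0-\overline\mu_0)\le1$. Each of the $R+1$ sums in (3) is thus a nonnegative supermartingale started at $m$. Fact A.2 and a union bound give $\mathbb P_0(\tau_{\rm rmix}<\infty)\le(R+1)m/H=\alpha_{\rm mon}$.

*Step 2 (the reciprocal of one factor).* For $t>\nu$,

$$\mathbb E_\nu[X_t]=\delta,\qquad \mathbb E_\nu[X_t^2]=\mathbb E_\nu[Y_t^2]/B-\overline\mu_0(\overline\mu_0+2\delta)\le1/B .$$

Take $\lambda$ from (A3). Since $\overline\mu_0+\delta\le1$, we have $\lambda X_t\ge-\delta\overline\mu_0/2\ge-1/8$. The identity $\frac1{1+u}=1-u+\frac{u^2}{1+u}$ now yields

$$\mathbb E_\nu\Big[\frac1{1+\lambda X_t}\Big]\le1-\lambda\delta+\frac{8\lambda^2}{7B}\le1-\frac37\lambda\delta\le e^{-1/a},\qquad a:=\frac{5r_{\rm g}}{B\delta^2}. \tag{9}$$

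The second inequality uses $\lambda\le B\delta/2$. The third uses $\lambda\ge B\delta/(2r_{\rm g})$ and $3/14>1/5$.

*Step 3 (the delay).* Choose $k\in\mathcal S$ with $\nu<k\le\nu+L$. For real $z>0$, let $V$ be the product of the $\lceil z\rceil$ consecutive factors $1+\lambda X_t$ starting at $t=k$. The last of them has index below $\nu+L+z$. Hence $\tau_{\rm rmix}>\nu+L+z$ forces $V<H$, by (3). The factors are independent of each other and of $\mathcal F_\nu$, so Markov's inequality and (9) give

$$\mathbb P_\nu(\tau_{\rm rmix}>\nu+L+z\mid\mathcal F_\nu)\le H\,\mathbb E_\nu[1/V]\le He^{-z/a}. \tag{10}$$

The conditional mean delay is therefore at most

$$L+\int_0^\infty\min\{1,He^{-z/a}\}\,dz=L+a(1+\log H),$$

which is (5).

For (6), let $\ell=\log(mT/\alpha_{\rm mon})\ge\log3$. Since $R+1\le2T$, we have $1+\log H\le\ell+\log(2e)\le\frac{13}5\ell$. The second term of (5) is then at most $13r_{\rm g}\ell/(B\delta^2)$. Thus every positive integer $L\le3r_{\rm g}\ell/(B\delta^2)$ works, and $L=1$ always qualifies. □

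#### PROOF OF PART (III)

*Proof.* The two monitors coincide up to and including round $\tau_{\rm cap}$. So if $\tau_{\rm fin}>\tau_{\rm cap}$, then $\tau_{\rm rmix}>\tau_{\rm cap}$ too, and all $K_\nu$ remaining audits fall after round $\nu$ and before $\tau_{\rm rmix}$. Hence

$$K_\nu\,\mathbf 1\{\tau_{\rm fin}>\tau_{\rm cap}\}\le\sum_{t>\nu}A_t\,\mathbf 1\{\tau_{\rm rmix}\ge t\}.$$

The event $\{\tau_{\rm rmix}\ge t\}$ lies in $\mathcal F_{t-1}$, and $\mathbb E_\nu[A_t\mid\mathcal F_{t-1}]=B$. Given $\mathcal F_\nu$, the right side therefore has mean

$$B\sum_{t>\nu}\mathbb P_\nu(\tau_{\rm rmix}\ge t\mid\mathcal F_\nu)=B\,\mathbb E_\nu[(\tau_{\rm rmix}-\nu)_+\mid\mathcal F_\nu].$$

Dividing by the $\mathcal F_\nu$-measurable count $K_\nu$ proves (7). □

**Remark A.1** (what is retained from the original proof)**.** The following elementary steps follow Anonymous (2026): averaging over windows, the form of the likelihood ratio, uniqueness of the constant profile, the Bernoulli constants, admissibility, the moments of $X_t$, the reduction to one bet and one restart, and the coupling of the two monitors. We sharpen the window mass from $4dB$ to $3dB$, which is what lets the short calculation in part (i) reach the stated exponent. With $4dB$, the same lines would give only $\alpha^{27\theta/32}$.

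**Remark A.2** (comparison with KL data processing)**.** On the same window, KL data processing gives $\mathbb P_\nu(E)\le\frac3{16}+\frac{\log2}{\log(1/\alpha)}$. That suffices for the order of the delay at small $\alpha$. It does not give (4), whose error term vanishes as $\alpha\to0$.

**Remark A.3** (beyond Bernoulli regret)**.** Steps 2 and 3 of part (ii) use only that post-change regrets lie in $[0,1]$ and have mean $\overline\mu_0+\delta$. They therefore also supply the delay bound invoked in the error–regret separation of Anonymous (2026, Theorem 3), where the post-change regret is constant.
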